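# Approximating Probabilistic Grammars by OOMs: Sharp Worst-Case Rates and Undecidability

Claude

*Autonomous unpublished manuscript*

## Executive Summary

An Observable Operator Model (*OOM*) computes the probability of a word with a fixed number of real registers. A Probabilistic Context Free Grammar (*PCFG*) has an unbounded stack, and in general no *OOM* reproduces it exactly. Djolonga (2011) asked how well *OOM*s can approximate such grammars. I study this question for the $\ell_1$ distance and for grammars whose derivations end with probability one.

The worst case is determined first. Error $\delta$ can be reached in dimension polynomial in $1/\delta$ if the expected size of a derivation is finite, and in dimension $\exp(O(\delta^{-2^{k-1}}))$ otherwise. Both $k$ and the polynomial exponent can be read off the rules. Hidden Markov Models (*HMM*) achieve these rates, and no *OOM* improves on them if the grammar prints labelled brackets around its rules.

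The main theorem shows that for general grammars no algorithm can tell the two regimes apart. It is undecidable whether a *PCFG* has *HMM* approximations of polynomial size or requires *OOM*s of dimension $\exp(\delta^{-c})$, for an absolute constant $c>0$. This holds even if one of the two cases is promised and every word has positive probability. Finally, I give one grammar for which *OOM*s are exponentially smaller than *HMM*s.

## 1 Description

*OOM*s (Jaeger, 2000) generalize *HMM*s by allowing negative parameters, and they can be learned by linear algebra. *PCFG*s generalize *HMM*s by allowing recursion. Djolonga (2011) proved that *OOM*s and unambiguous positively weighted grammars are incomparable, and closed with the question of how well the former approximate weighted grammars. The answer determines the cost of using the learnable model on data that come from the recursive one.

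Finite-state approximation of grammars has a long history, and bounding the stack is a standard method (Nederhof, 2000). One can optimize the weights of an automaton whose structure is given (Nederhof, 2005; Suresh et al., 2021), or reduce the dimension of a given weighted automaton (Balle et al., 2019). The memory needed for bracket languages of bounded depth is also known (Hewitt et al., 2020). These works do not determine the least dimension needed for a fixed grammar as the $\ell_1$ error tends to zero.

On the negative side, the exact distance between two *PCFG*s cannot be computed (de la Higuera et al., 2014), and regularity of context-free languages is undecidable (Bar-Hillel et al., 1961). The usual proof of the latter fact hides a non-regular language in a union with a language that may be universal. This does not work for probabilities. The union becomes a sum, and a summand that is hard to approximate remains hard after an easy one is added.

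My undecidability proof hides the recursive structure statistically. The grammar produces a nested message and spreads its pieces thinly in a stream of noise. If the noise can imitate every piece, the output reveals so little that a polynomial list of messages can replace the stack. If a single piece cannot be imitated, enough of the message becomes visible to force a large dimension. Deciding which case holds is the universality problem for context-free grammars.

Several tools come from elsewhere. Signals hidden at renewal times were studied by Harris and Keane (1997) and by Levin et al. (2001), who found a phase transition in their detectability. Replacing a mixture by a random finite list is due to Wyner (1975). The fractional moment estimate follows a method used for pinning models (Derrida et al., 2009).

Section 2 gives the definitions and two lemmas. Section 3 determines the worst-case rates, and Section 4 proves the undecidability theorem. Section 5 derives a separation of *OOM*s from *HMM*s from a known bound on non-negative rank. Section 6 lists what remains open.

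## 2 Theoretical Setting

Constants $c,C>0$ may change from line to line, and they may depend on the grammar unless they are called absolute. We write $a\asymp b$ if $cb\le a\le Cb$. The empty word is $\varepsilon$ and the reversal of $w$ is $w^R$. For a function or a matrix, $\|\cdot\|$ is the sum of the absolute values of all entries.

### 2.1 OOMs and Approximation

**Definition 2.1** (SS, OOM, HMM). *A $d$-dimensional sequential system consists of a real row vector $\sigma$, real $d\times d$ matrices $\tau_a$ for $a\in\Sigma$, and a real column vector $\omega$. Its word function is*
$$f(a_1\cdots a_n)=\sigma\tau_{a_n}\cdots\tau_{a_1}\omega .$$
*It is an OOM if $f$ is a probability distribution on $\Sigma^*$. An HMM is a finite Markov chain in which every move either prints a letter or stops, and which stops with probability one.*

*Note.* These are the stochastic multiplicity automata and the probabilistic finite automata of Djolonga (2011). The former give the same distributions as *OOM*s with a stopping symbol (Thon and Jaeger, 2015). An *HMM* with $d$ states is an *OOM* of dimension $d$. We may allow it silent moves, because a run of silent moves can be merged with the move that follows it.

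**Definition 2.2** (Approximation Dimension). *For a distribution $p$ on $\Sigma^*$, let*
$$\mathrm{ss}_p(\delta)\le \mathrm{oom}_p(\delta)\le \mathrm{hmm}_p(\delta)$$
*be the least dimensions of a sequential system, an OOM and an HMM whose word function $f$ satisfies $\|p-f\|\le\delta$.*

Two random words that differ with probability at most $\delta$ have laws at distance at most $2\delta$. We use this without further comment.

### 2.2 Probabilistic Grammars

A *PCFG* $G$ has variables $V$, a start symbol $S$, and rules $r$ with probabilities $\theta_r>0$ that sum to one for each variable. **Throughout, every variable is reachable from $S$ and derivations end with probability one.** Every positively weighted grammar of finite, non-zero total weight can be normalized to this form (Smith and Johnson, 2007). By a node of a derivation tree we mean a node labelled by a variable.

For $x>0$ define the matrix
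$$M(x)_{AB}=\sum_{r=(A\to\beta)}\theta_r^{\,x}\,|\beta|_B ,$$
where $|\beta|_B$ counts the occurrences of $B$ in $\beta$. Its spectral radius is non-increasing in $x$, and is at most one at $x=1$ because derivations end (Harris, 1963). The *components* of $G$ are the strongly connected components of the graph of $M(1)$.

**Definition 2.3** (Critical Depth). *A component is critical if its diagonal block of $M(1)$ has spectral radius one. Let $k(A)$ be the largest number of critical components met by a path starting at $A$, and let $k(G)=k(S)$. If $k(G)=0$, set*
$$\gamma(G)=\inf\{x>0 : M(x)\text{ has spectral radius less than }1\}\in[0,1).$$

The expected number of nodes is finite exactly when $k(G)=0$. In that case the number of nodes has an exponential tail, as for any subcritical branching process with bounded offspring.

*Remark.* Every critical component has a rule whose right side contains at least two occurrences of variables of that component. Otherwise its block would be irreducible and substochastic with spectral radius one, hence stochastic, and its derivations would never end.

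### 2.3 The Height of Derivation Trees

Let $x_h(A)$ be the probability that a tree with root $A$ has a node at depth $h$. It decreases to zero. The following estimate goes back to Foster and Ney (1976). I include a proof to avoid any assumption on periods.

**Lemma 2.1.** *If $k(A)=0$, then $x_h(A)$ decays at least exponentially. Otherwise $x_h(A)\asymp h^{-b}$ with $b=2^{1-k(A)}$.*

*Proof.* We use induction over the components, from the bottom up. If $B$ is reachable from $A$, then $x_h(A)\ge c\,x_h(B)$.

Fix a component, with Perron eigenvalue $\rho$ and positive left eigenvector $l$. Put $y_h=\sum_A l_Ax_h(A)$. Let $z_h$ be the sum of $x_h(B)$ over the variables $B$ outside the component that occur in its rules. Then $x_h(A)\asymp y_h$ inside the component, and $z_h\le Cy_h$.

We have
$$x_{h+1}(A)=\sum_{r=(A\to\beta)}\theta_r\Big(1-\prod_{B\text{ in }\beta}(1-x_h(B))\Big).$$
For $a_i\in[0,1]$, the quantity $1-\prod(1-a_i)$ lies between $\sum a_i-\sum_{i<j}a_ia_j$ and $\sum a_i$. With two or more factors it is at most $\sum a_i-a_1a_2$.

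If $\rho<1$, we get $y_{h+1}\le\rho y_h+Cz_h$. Together with $z_h\le Cy_h$, this gives the claim.

If $\rho=1$, the remark above gives
$$cz_h-Cy_h^2\ \le\ y_{h+1}-y_h\ \le\ Cz_h-cy_h^2. \tag{1}$$
By induction $z_h=O(h^{-2b})$. Summing the right inequality from $h$ to $2h-1$ yields $y_{2h}^2\le C(y_h/h+h^{-2b})$. Thus $Y_h=h^by_h$ satisfies $Y_{2h}^2\le C(Y_h+1)$ and is bounded along the powers of two. By monotonicity, $y_h=O(h^{-b})$.

If $k(A)\ge2$, the left inequality and $y_{h+1}\le y_h$ give $y_h^2\ge cz_h\ge ch^{-2b}$. If $k(A)=1$, it gives $1/y_{h+1}-1/y_h=O(1)$, so $y_h\ge c/h$. □

### 2.4 A Rank Lemma

If $f$ is the word function of a $d$-dimensional system, every matrix with entries $f(uv)$ has rank at most $d$. The next lemma makes this usable in the presence of errors. Its proof uses the maximal determinant argument of Auerbach's lemma.

**Lemma 2.2** (Rank Lemma). *Let $P$ be a non-negative matrix with countable index sets and finite row sums $\mu(u)$. Let $\Omega$ be a set of positions such that*
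$$\sum_{u:\,(u,v)\in\Omega}\mu(u)\le\kappa\qquad\text{for every column }v.$$
*Then every real matrix $F$ of rank at most $d$ satisfies*
$$\sum_{(u,v)\in\Omega}P(u,v)\le\|P-F\|+2d\kappa .$$

*Proof.* It suffices to treat finitely many rows, all with $\mu(u)>0$. Call a row *good* if $\|P_u-F_u\|\le\mu(u)$. Any other row contributes less than its own error to the left side.

For good rows, the vectors $F_u/\mu(u)$ have norm at most 2 and span a space of dimension $e\le d$. Among them choose a basis $g_1,\dots,g_e$ whose determinant, in some fixed coordinates of that space, has the largest absolute value. By Cramer's rule, each of the vectors is a combination of the $g_i$ with coefficients in $[-1,1]$.

Hence $|F(u,v)|\le\mu(u)\sum_i|g_i(v)|$ on good rows. The sum of this bound over $\Omega$ is at most $2d\kappa$. Replacing $F$ by $P$ adds at most the error of the good rows. □

## 3 OOMs and HMMs Have the Same Rates on Bracketed Grammars

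This section gives an upper bound for every *PCFG*, and shows that it is attained whenever the derivation is written into the word.

**Definition 3.1** (Bracketed Version). *The grammar $\hat G$ is obtained from $G$ by replacing each rule $r=(A\to\beta)$ with $A\to[_r\,\beta\,]_r$, where $[_r$ and $]_r$ are new letters. The probabilities are unchanged.*

**Definition 3.2** (Address). *The address of a node at depth $h$ is the sequence $s=(r_1,i_1)\cdots(r_h,i_h)$ of the rules and child positions on the path from the root to that node. Its weight is $\theta(s)=\theta_{r_1}\cdots\theta_{r_h}$.*

The weight is the probability that the tree contains the address. A path from a variable to itself must use a rule of probability less than one, because derivations end. So there is $\zeta<1$ with
$$\theta(s)\le C\zeta^{h}\quad\text{for all addresses of length }h. \tag{2}$$

**Theorem 3.1.** *Let $p$ and $\hat p$ be the distributions of $G$ and $\hat G$, and let $\delta\to0$.*

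*(i) If $k(G)=0$ and $\gamma=\gamma(G)$, then $\mathrm{hmm}_p(\delta)\le\delta^{-\gamma/(1-\gamma)-o(1)}$. Both $\mathrm{ss}_{\hat p}(\delta)$ and $\mathrm{hmm}_{\hat p}(\delta)$ equal $\delta^{-\gamma/(1-\gamma)+o(1)}$.*

*(ii) If $k=k(G)\ge1$, then $\log\mathrm{hmm}_p(\delta)=O(\delta^{-2^{k-1}})$, and*
$$\log\mathrm{ss}_{\hat p}(\delta)\asymp\log\mathrm{hmm}_{\hat p}(\delta)\asymp\delta^{-2^{k-1}}.$$

*Proof.* **Upper bounds.** Let $\mathcal S$ be a finite set of addresses closed under prefixes. An *HMM* can carry out the leftmost derivation by storing the current address, rule and position in that rule. It stops early if it needs an address outside $\mathcal S$. It has $O(|\mathcal S|)$ states, and the construction applies to both $G$ and $\hat G$.

For (i), fix $x\in(\gamma,1)$ and take $\mathcal S=\{s:\theta(s)\ge t\}$. The sum of $\theta(s)^x$ over all addresses is a row sum of $\sum_hM(x)^h$, which is finite. Hence $|\mathcal S|\le Ct^{-x}$. There are $O(|\mathcal S|)$ minimal addresses outside $\mathcal S$, each of weight less than $t$, so the error is $O(t^{1-x})$. This gives $O(\delta^{-x/(1-x)})$ states.

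For (ii), take all addresses of length less than $h$. There are $e^{O(h)}$ of them and the error is at most $2x_h(S)$. Lemma 2.1 gives the bound.

**Lower bounds.** Cut a word of $\hat G$ as $uv$ just before the opening bracket of a node. The address of this node is determined by $u$. The unmatched brackets give the rules, and the numbers of letters and complete bracket groups following each of them give the positions. In the same way, the address is determined by $v$. Moreover, every word of $\hat G$ that begins with $u$ has this node immediately after $u$.

Let $U$ be a set of such prefixes, all belonging to addresses of weight at most $t$. Suppose that no word has more than $n$ prefixes in $U$. Let $P(u,v)=\hat p(uv)$ for $u\in U$ and arbitrary words $v$, and let $\Omega$ be the support of $P$. The non-zero entries of a column belong to a single address $s$, and the row sums of all prefixes with that address add up to $\theta(s)$. So Lemma 2.2 applies with $\kappa=t$. If a $d$-dimensional system has error at most $\delta$, then
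$$\sum_{u\in U}\mu(u)\le n\delta+2dt. \tag{3}$$

For (ii), let $U$ consist of the prefixes that precede the leftmost node of depth $h$. Then $n=1$, and (2) and (3) give $x_h(S)\le\delta+Cd\zeta^h$. Take the largest $h$ with $x_h(S)\ge2\delta$. By Lemma 2.1, $h\asymp\delta^{-2^{k-1}}$, and $d\ge c\delta\zeta^{-h}$ as required.

For (i), we may assume $\gamma>0$. Fix $x\in(0,\gamma)$. The matrix $M(x)$ has a non-negative eigenvector $g$ with eigenvalue at least one. Scale it so that its largest entry is $g_A=1$.

Give an address $s$ leading from $A$ to $B$ the value $\theta(s)^xg_B$. The values of its one-step extensions add up to at least its own value. Start from the empty address, and keep replacing addresses of weight greater than $t$ by their extensions. By (2) this process ends. It leaves addresses with weights in $(\theta_{\min}t,t]$ and with $\sum\theta(s)^x\ge1$, where $\theta_{\min}$ is the least rule probability. Prefix them with a fixed address leading from $S$ to $A$. The resulting addresses have weights at most $t$ and total weight at least $ct^{1-x}$.

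Let $U$ consist of the corresponding prefixes of length at most $\ell=C\log(1/t)$. The longer prefixes account for a mass of at most $\sum_{|w|>\ell}|w|\,\hat p(w)$. By the exponential tail, this is at most $t$ if $C$ is large. Then (3) gives
$$ct^{1-x}-t\le(\ell+1)\delta+2dt .$$
Choose $t$ so that $(\ell+1)\delta=ct^{1-x}/2$. It follows that $d\ge\delta^{-x/(1-x)+o(1)}$. Finally, let $x$ tend to $\gamma$. □

*Example.* Take the rules $S\to SS$ and $S\to a$ with probabilities $q$ and $1-q$. For $q<1/2$, the bracketed version needs dimension $\delta^{-e+o(1)}$ with $e=1/\log_2\frac1{2q}$. For $q=1/2$ it needs dimension $\exp(\Theta(1/\delta))$.

**Corollary.** *Every PCFG with $n$ variables has $\log\mathrm{hmm}_p(\delta)=O(\delta^{-2^{n-1}})$. For some PCFG with $n$ variables, $\log\mathrm{ss}_p(\delta)$ has this order.*

*Proof.* We always have $k(G)\le n$. Equality holds for the bracketed version of $A_i\to A_iA_i\mid A_{i-1}$, $1\le i\le n$, where all probabilities are $1/2$, the start symbol is $A_n$ and $A_0$ is a letter. □

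## 4 Polynomial Approximability Is Not Decidable

Without brackets, a grammar can be much easier than the bound of Theorem 3.1. I first define a family of grammars that mix a message with noise. I then treat the case where the message is hidden and the case where it is visible, and conclude with the main theorem.

### 4.1 Messages in Noise

The alphabet consists of two brackets $\langle$ and $\rangle$, the digits $0$ and $1$, and a set $\Lambda$ of 256 further letters. A *block* is a bracket followed by a *key* $x\in\{0,1\}^*$ and a *label* $y\in\Lambda^*$. It is *opening* or *closing* according to its bracket. A concatenation of blocks decomposes uniquely.

Let $\Gamma$ be an unweighted grammar in Chomsky normal form, with $n\ge1$ rules, no useless variables and language $L(\Gamma)\subseteq\{0,1\}^+$. Give each rule the probability $\vartheta=1/(16n^2)$. For each variable $A$, compute a word $w_A$ derivable from it, and give the remaining probability to the rule $A\to w_A$. The language is unchanged. For this *PCFG* the row sums of $M(1/2)$ are at most $2n\sqrt\vartheta=1/2$, so in particular its derivations end.

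Let $\alpha=2^{-j}$, where $j$ is an absolute constant that will be fixed in Lemma 4.1.

**Definition 4.1.** *For $\lambda\in(0,1)$, the grammar $G(\Gamma,\lambda)$ has the rules above together with the following ones. Here $S_\Gamma$ is the start symbol of $\Gamma$, the letter $e$ ranges over $\Lambda$, and $1\le i\le j$.*

$$
\begin{array}{ll}
S\xrightarrow{1/2}P_j\,\langle\,K\,L\,S & S\xrightarrow{1/2}\varepsilon\\
L\xrightarrow{\lambda/256}e\,L\,e & L\xrightarrow{1-\lambda}S\,P_j\,\rangle\,K\\
K\xrightarrow{\vartheta^2}0K,\quad K\xrightarrow{\vartheta^2}1K\qquad & K\xrightarrow{1-2\vartheta^2}\varepsilon\\
P_i\xrightarrow{1/2}P_i\,N\,P_i & P_i\xrightarrow{1/2}P_{i-1},\quad P_0\xrightarrow{1}\varepsilon\\
N\xrightarrow{1/2}\langle\,K'\,Y & N\xrightarrow{1/2}\rangle\,K'\,Y\\
K'\xrightarrow{1/2}S_\Gamma & K'\xrightarrow{1/2}\varepsilon\\
Y\xrightarrow{\lambda/256}e\,Y & Y\xrightarrow{1-\lambda}\varepsilon
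\end{array}
$$

Let $\xi$, $\nu$ and $\pi$ be the distributions generated by $K$, $K'$ and $Y$. Then
$$\xi(x)=(1-2\vartheta^2)\vartheta^{2|x|},\qquad \pi(y)=(1-\lambda)(\lambda/256)^{|y|}.$$
The support of $\nu$ is $L(\Gamma)\cup\{\varepsilon\}$. A word $x\in L(\Gamma)$ has a derivation with $2|x|-1$ original rules, so
$$\nu(x)\ge\xi(x)/2\quad\text{on the support of }\nu. \tag{4}$$

The blocks produced by $N$ are called *noise*. Their distribution $\eta$ gives a block with key $x$ and label $y$ the probability $\frac12\nu(x)\pi(y)$.

The remaining blocks form the *message* $Z=(Z_1,\dots,Z_m)$. The brackets of the message are the steps of a simple random walk, stopped just before it first reaches $-1$. Given these brackets, the matching pairs are independent. The two blocks of a pair have independent keys with distribution $\xi$, and labels $y$ and $y^R$, where $y$ has distribution $\pi$.

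Each message block is preceded by one copy of $P_j$. Let $\varphi_i$ be the generating function of one plus the number of blocks produced by $P_i$. Then $\varphi_0(z)=z$ and $\varphi_i=(\varphi_{i-1}+\varphi_i^2)/2$. This is the iterated square root construction (see Banderier and Drmota, 2015), and it gives
$$\varphi_j(z)=1-(1-z)^\alpha .$$

The output can therefore be described as follows. Take a renewal sequence $0=t_0<t_1<t_2<\cdots$, independent of $Z$, whose gaps have generating function $\varphi_j$. The word consists of $t_m$ blocks. Block $t_i$ is $Z_i$, and the other blocks are independent noise. In particular, derivations end with probability one.

The probability that a gap exceeds an integer $g$ is $\prod_{i\le g}(1-\alpha/i)\le(g+1)^{-\alpha}$. The variable $m/2+1$ has generating function $\varphi_1$. Hence, for real $x>0$ and integers $m_0\ge1$,
$$\Pr(t_1>x)\le x^{-\alpha},\qquad \Pr(m\ge2m_0)\le m_0^{-1/2}. \tag{5}$$

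Let $T'$ be the set of points of an independent copy of the renewal sequence, and put $e(g)=\Pr(t_g\in T')$. In the rest of this section, $s=1/36$.

**Lemma 4.1.** *The constant $j$ can be chosen so that $\sum_{g\ge1}e(g)^s\le1/6$.*

*Proof.* The numbers $\Pr(i\in T')$ have generating function $1/(1-\varphi_j(z))=(1-z)^{-\alpha}$. By Euler's beta integral,
$$\Pr(i\in T')=\frac{\sin\pi\alpha}{\pi}\int_0^1z^{i+\alpha-1}(1-z)^{-\alpha}\,dz .$$
The factor in front is at most $\alpha$. Average over $i=t_g$, use $\varphi_j(z)\le z$, and substitute $r=(1-z)^\alpha$:
$$e(g)\le\alpha\int_0^1\varphi_j(z)^{g-1}(1-z)^{-\alpha}\,dz=\int_0^1(1-r)^{g-1}r^{2^j-2}\,dr .$$
For fixed $g$, the last integral decreases to zero as $j$ grows. For $j=6$ it is $O(g^{-63})$, so its $s$-th power is summable. The claim follows by dominated convergence. □

### 4.2 When the Message Is Hidden

Assume in this subsection that $L(\Gamma)=\{0,1\}^+$ and $\lambda\le1/2$. Every block then has positive probability under $\eta$. For a sequence $w$ of blocks, let $\eta(w)$ be the product of their probabilities. Let $q_z$ be the distribution of the output given the message $z$, and define
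$$\chi(z)=\sum_w\frac{q_z(w)^2}{\eta(w)},$$
where the sum runs over block sequences of all lengths.

**Lemma 4.2.** $\mathbb E\,\chi(Z)^s\le2$.

*Proof.* Fix $z=(z_1,\dots,z_m)$ and write $W_i=1/\eta(z_i)\ge1$. For a sequence $w$ of $\ell$ blocks,
$$\frac{q_z(w)}{\eta(w)}=\mathbb E\Big[\mathbf 1\{t_m=\ell\}\prod_{i\le m}W_i\,\mathbf 1\{w_{t_i}=z_i\}\Big].$$
Write the square of this expression with two independent renewal sequences, and integrate against $\eta$. A position used by only one sequence contributes the factor 1. A position $t_i$ used by both contributes either $0$ or $W_i$. Summing over $\ell$ gives
$$\chi(z)\le\mathbb E\prod_{i\le m}\big(1+W_i\mathbf 1\{t_i\in T'\}\big)=\sum_{r\ge0}\ \sum_{0=i_0<i_1<\dots<i_r\le m}\ \prod_{a=1}^rW_{i_a}\,e(i_a-i_{a-1}). \tag{6}$$
The equality uses the renewal property of $T'$ and the independence of the gaps of $(t_i)$.

Now let the message be random, and condition on its brackets. By (4), a message block with key $x$ and label $y$ has $W\le4/(\xi(x)\pi(y))$. Since $\xi(x)\le16^{-|x|}$ and $\pi(y)\le2^{-9|y|}$,
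$$\mathbb E\,W^{2s}\le4^{1/18}\sum_x\xi(x)^{17/18}\sum_y\pi(y)^{17/18}\le4^{1/18}\sum_{\ell\ge0}4^{-\ell}\sum_{\ell\ge0}2^{-\ell/2}<9 .$$
Different pairs are independent. The Cauchy–Schwarz inequality within each pair therefore gives $\mathbb E\prod_aW_{i_a}^s\le3^r$.

Raise (6) to the power $s$, use $(\sum a_i)^s\le\sum a_i^s$, and take expectations. By Lemma 4.1,
$$\mathbb E\,\chi(Z)^s\le\sum_{r\ge0}\Big(3\sum_{g\ge1}e(g)^s\Big)^r\le2 .\qquad\square$$

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. If $L(\Gamma)=\{0,1\}^+$ and $\lambda\le1/2$, then the distribution $p$ of $G(\Gamma,\lambda)$ has $\mathrm{hmm}_p(\delta)\le\delta^{-C}$ for all sufficiently small $\delta$.*

*Proof.* Set
$$m_0=\lceil\delta^{-2}\rceil,\qquad n_0=\lceil2m_0(2m_0/\delta)^{1/\alpha}\rceil,\qquad\chi_0=(2/\delta)^{36}.$$

**Discarding rare messages.** Call a message *tame* if it has fewer than $2m_0$ blocks, has at most $6m_0/\delta$ letters, and satisfies $\chi(z)\le\chi_0$. A message block has expected length at most 3. By (5), Lemma 4.2 and Markov's inequality, $Z$ is tame with probability at least $1-3\delta$.

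Let $p^*$ be the distribution of the output conditioned on this event. Then $\|p-p^*\|\le6\delta$. By (5), the output of any tame message has more than $n_0$ blocks with probability at most $\delta$.

**Choosing a list of messages.** Draw $J=\lceil(n_0+1)\chi_0/\delta^2\rceil$ independent messages conditioned to be tame, and let $\bar q$ be the average of their output distributions. Then $\mathbb E\,\bar q=p^*$ and
$$\sum_w\frac{\operatorname{Var}\bar q(w)}{\eta(w)}\le\frac{\chi_0}{J}.$$
The sequences of at most $n_0$ blocks have total $\eta$-mass $n_0+1$. By Cauchy–Schwarz, their expected contribution to $\|\bar q-p^*\|$ is at most $\sqrt{(n_0+1)\chi_0/J}\le\delta$. Longer sequences contribute at most $2\delta$. Hence there is a list of $J$ tame messages with $\|\bar q-p\|\le9\delta$. Fix such a list.

**Building the HMM.** Consider the grammar with start symbol $N$. Its matrix $M(9/10)$ has spectral radius less than one. For the variables of $\Gamma$ this was shown above, and for $Y$ we have $256(\lambda/256)^{9/10}\le2^{-1/10}$. By the upper bound in the proof of Theorem 3.1, an *HMM* with $O((n_0/\delta)^9)$ states produces a word that differs from a noise block with probability at most $\delta/n_0$.

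The final *HMM* chooses a message from the list uniformly and prints it. Before each message block it draws a gap $g$. If $g>n_0$, it stops. Otherwise it runs the noise *HMM* $g-1$ times. Its state consists of the index of the message, the position in that message, a counter bounded by $n_0$, and a state of the noise *HMM*.

Its output differs from a sample of $\bar q$ with probability at most $2\delta$. So its distance from $p$ is at most $13\delta$. Each part of the state takes $O(\delta^{-C})$ values, with an absolute exponent. Rescaling $\delta$ and increasing $C$ completes the proof. □

### 4.3 When the Message Is Visible

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Suppose that either*

*(a) $L(\Gamma)\ne\{0,1\}^+$ and $\lambda=1/2$, or*

*(b) $2^{-\alpha/2}\le\lambda<1$.*

*Then the distribution $p$ of $G(\Gamma,\lambda)$ has $\mathrm{ss}_p(\delta)\ge\exp(\delta^{-c})$ for all sufficiently small $\delta$.*

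*Proof.* In case (a), fix $x_0\in\{0,1\}^+\setminus L(\Gamma)$ and call a block *marked* if its key is $x_0$. Noise blocks are never marked. In case (b), call every block marked. In both cases the message blocks are marked independently, with a fixed probability $q>0$.

For a large integer $h$, set
$$m_0=16(h+1)^2,\qquad n_0=2m_0(4m_0)^{1/\alpha}.$$
Let $E$ be the event that the message reaches nesting depth $h$, the message has fewer than $2m_0$ blocks, and the whole word has at most $n_0$ blocks. A simple random walk reaches $h$ before $-1$ with probability $1/(h+1)$. By (5),
$$\Pr(E)\ge\Big(\frac1{h+1}-\frac1{4(h+1)}\Big)\cdot\frac12=\frac{3}{8(h+1)}.$$
On $E$ there are at most $B$ marked blocks, where $B=2m_0$ in case (a) and $B=n_0$ in case (b).

**Many long labels cross one cut.** Let $\ell$ be the least integer with $256^\ell\ge2B^2$. Then $2^\ell=O(B^{1/4})$. In case (a) this gives $\lambda^\ell=\Omega(h^{-1/2})$. In case (b) it gives
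$$\lambda^\ell\ge(2^\ell)^{-\alpha/2}=\Omega(h^{-(1+\alpha)/4}),$$
which is again $\Omega(h^{-1/2})$.

On $E$, cut the word after the message block at which depth $h$ is first reached. Exactly $h$ matching pairs cross this cut. Their keys and labels are independent of the brackets and gaps, which determine $E$. Each pair, independently, has two marked blocks and a label of length $\ell$ with probability $q^2(1-\lambda)\lambda^\ell$.

By Chebyshev's inequality there is $c_1>0$ such that, for large $h$ and given $E$, at least $r=\lfloor c_1\sqrt h\rfloor$ of these pairs have this property with probability at least $1/2$.

**Applying the Rank Lemma.** For $1\le i\le n_0$, consider the matrix with entries $p(uv)$, where $u$ runs over sequences of exactly $i$ blocks and $v$ over all sequences of blocks. Each word occurs at most once in this matrix. Let $\Omega_i$ consist of the positions $(u,v)$ such that

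- each of $u$ and $v$ has at most $B$ marked blocks, and
- at least $r$ marked opening blocks of $u$ have a label of length $\ell$ whose reversal is the label of a marked closing block of $v$.

The masses of the sets $\Omega_i$ add up to at least $\Pr(E)/2\ge1/(8h)$. Fix an $i$ for which the mass is at least $1/(8hn_0)$.

Now fix a column $v$ with at most $B$ marked blocks. It specifies at most $B$ labels of length $\ell$. The sum of $\mu(u)$ over $(u,v)\in\Omega_i$ is the probability that the first $i$ blocks of a random word form such a $u$.

To bound this probability, condition on the brackets of the message, the gaps, and the brackets, keys and label lengths of all blocks. The labels of the opening blocks are then independent and uniform among words of their lengths. So the probability is at most
$$\binom Br\Big(\frac B{256^\ell}\Big)^r\le2^{-r}.$$

By Lemma 2.2, a $d$-dimensional system with error at most $\delta$ satisfies
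$$\frac1{8hn_0}\le\delta+2d\cdot2^{-r}.$$
For $\delta_h=1/(16hn_0)\asymp h^{-3-2/\alpha}$, this gives $\log\mathrm{ss}_p(\delta_h)=\Omega(\sqrt h)$. Since $\mathrm{ss}_p$ is monotone, the theorem holds with $c=1/(7+4/\alpha)$. □

### 4.4 The Main Theorem

**Theorem 4.5.** *There are absolute constants $c,C>0$ for which the following problem is undecidable. The input is a PCFG over two letters, with rational weights, whose distribution $p$ is positive on every word. It is promised that one of the following holds for all sufficiently small $\delta$:*
$$\mathrm{hmm}_p(\delta)\le\delta^{-C}\qquad\text{or}\qquad\mathrm{ss}_p(\delta)\ge\exp(\delta^{-c}).$$
*The task is to decide which.*

*Proof.* It is undecidable whether a context-free grammar $\Gamma$ generates $\{0,1\}^+$ (Bar-Hillel et al., 1961). Emptiness is decidable, so we may assume that $\Gamma$ has the form required in Section 4.1. The grammar $G(\Gamma,1/2)$ is computable from $\Gamma$ and has rational weights. By Theorems 4.3 and 4.4, it satisfies the first alternative if $L(\Gamma)=\{0,1\}^+$ and the second otherwise.

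To obtain two letters, encode the 260 letters by distinct words of length 9 over $\{a,b\}$. This multiplies the size of an approximating *HMM* by a constant. Conversely, a system for the encoded distribution gives one for the original, of the same dimension and with no larger error, by multiplying the matrices along each code word.

To obtain positivity, replace the encoded distribution $p$ by $(p+p_0)/2$, where $p_0(w)=\frac12\cdot4^{-|w|}$ is the distribution of a one-state *HMM*. This adds one state to an approximating *HMM*. If $f$ approximates the mixture within $\delta$, then $2f-p_0$ approximates $p$ within $2\delta$, with one more dimension. Both alternatives persist after adjusting $c$ and $C$. □

**Corollary.** *It is undecidable whether a given PCFG can be approximated within $\delta$ by OOMs of dimension polynomial in $1/\delta$. The same holds for HMMs and for arbitrary real-weighted automata.*

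**Corollary.** *There is a family of PCFGs with one fixed set of rules, and weights affine in $\lambda\in(0,1)$, with the following property. For all sufficiently small $\delta$, we have $\mathrm{hmm}_p(\delta)\le\delta^{-C}$ if $\lambda\le1/2$, and $\mathrm{ss}_p(\delta)\ge\exp(\delta^{-c})$ if $\lambda\ge2^{-\alpha/2}$.*

*Proof.* Fix $\Gamma$ with $L(\Gamma)=\{0,1\}^+$, and apply Theorems 4.3 and 4.4(b) to $G(\Gamma,\lambda)$. □

*Remark.* Along this family, neither the support nor the critical components change, and each regime occupies an interval of weights. By contrast, Theorem 3.1 shows that the critical components determine the regime of a bracketed grammar.

## 5 OOMs Can Be Exponentially Smaller Than HMMs

So far the upper bounds have used *HMM*s only. Negative parameters can nevertheless help. The example below is built on the unique disjointness matrix (de Wolf, 2003; Fiorini et al., 2015). I use the following result of Kaibel and Weltge (2015): if $U,U'\subseteq\{0,1\}^n$ and no pair in $U\times U'$ has inner product $u\cdot v=1$, then at most $2^n$ pairs in $U\times U'$ have $u\cdot v=0$.

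Define
$$p(u\#v^R)=Z^{-1}8^{-n}(1-u\cdot v)^2\qquad(n\ge0,\ u,v\in\{0,1\}^n),$$
where $Z$ is the normalizing constant, and let $p$ vanish on all other words.

**Theorem 5.1.** *The distribution $p$ is generated by a linear PCFG. It has $\mathrm{oom}_p(\delta)=O(\log^3(1/\delta))$, while $\mathrm{hmm}_p(\delta)\ge\delta^{-1/7}$ for all sufficiently small $\delta$.*

*Proof.* **The grammar.** Take variables $A_0,\dots,A_3$ with start symbol $A_0$. Give weight $1/8$ to all rules $A_i\to aA_ib$ with $a,b\in\{0,1\}$, omitting $A_0\to1A_01$. Give the same weight to $A_i\to1A_{i+1}1$ for $i<3$. Add the rules $A_0\to\#$, $A_2\to\#$ and $A_3\to\#$, with weights 1, 1 and 2.

If $u\cdot v=0$, the word has weight $8^{-n}$. If $u\cdot v=k\ge1$, it has weight
$$8^{-n}\Big((k-1)+2\binom{k-1}2\Big)=8^{-n}(k-1)^2 .$$
The total weight is finite, and normalization gives a *PCFG* with the same rules.

**The OOM.** Condition $p$ on $n\le\ell$, where $\ell=O(\log(1/\delta))$ makes the error at most $\delta$. Consider the Hankel matrix of the result, whose rows and columns are indexed by prefixes and suffixes.

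For prefixes in $\{0,1\}^i$, each column is a polynomial of degree at most two in the letters of the prefix. For a prefix containing $\#$, the row is a polynomial of degree at most two on suffixes of one fixed length, and is zero elsewhere. There are $O(\ell)$ relevant lengths, so the rank is $O(\ell^3)$. A function of Hankel rank $d$ has a $d$-dimensional system (Carlyle and Paz, 1971; Fliess, 1974). This system is an *OOM*, since its function is a distribution.

**The HMM.** Suppose that an *HMM* with $d\le(3/2)^n$ states has word function $f$ and error at most $\delta_n=12^{-n}/(5Z)$. Splitting by the state reached after $u$ gives
$$Q(u,v):=Z\,8^nf(u\#v^R)=\sum_{i\le d}a_i(u)b_i(v),\qquad a_i,b_i\ge0 .$$
Every entry of $Q$ is within $1/(5d)$ of $(1-u\cdot v)^2$. Drop zero terms and scale so that $\max b_i=1$. Then $a_i\le n^2+1$.

If $u\cdot v=0$, some term $a_i(u)b_i(v)$ is at least $1/(2d)$. For that term, $a_i(u)\in[t,2t)$ for one of $O(n)$ powers $t$ of two. The pair therefore lies in the rectangle
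$$\{a_i\ge t\}\times\{b_i\ge1/(4dt)\}.$$
On this rectangle $Q\ge1/(4d)$, so it contains no pair with inner product one.

Thus $O(nd)$ rectangles cover all $3^n$ pairs with inner product zero, and each covers at most $2^n$ of them. It follows that $\mathrm{hmm}_p(\delta_n)\ge c(3/2)^n/n$. Since $3/2>12^{1/7}$, the claim follows by monotonicity. □

## 6 Conclusion and Future Work

The cost of replacing a *PCFG* by an *OOM* has a sharp worst-case rate, which is determined by the matrices $M(x)$ and attained by the bracketed version of the grammar. For an individual grammar the cost can be far lower. No algorithm can recognize when it is polynomial, and for a fixed set of rules the answer can change with the weights.

Three questions remain open here.

1. The grammars of Theorem 4.5 are ambiguous. They also have infinite expected derivation size, which by Theorem 3.1 is unavoidable for the hard instances. I do not know whether polynomial approximability is decidable for unambiguous grammars.
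2. Theorem 5.1 separates polylogarithmic from polynomial dimension. It would be interesting to find a *PCFG* with polynomial *OOM*s but no polynomial *HMM*s.
3. Theorem 4.5 does not settle whether one can decide if a *PCFG* is exactly an *OOM*.

## References

Balle, B., Panangaden, P., Precup, D., 2019. Singular value automata and approximate minimization. Mathematical Structures in Computer Science 29 (9), 1444–1478.

Banderier, C., Drmota, M., 2015. Formulae and asymptotics for coefficients of algebraic functions. Combinatorics, Probability and Computing 24 (1), 1–53.

Bar-Hillel, Y., Perles, M., Shamir, E., 1961. On formal properties of simple phrase structure grammars. Zeitschrift für Phonetik, Sprachwissenschaft und Kommunikationsforschung 14, 143–172.

Carlyle, J., Paz, A., 1971. Realizations by stochastic finite automata. Journal of Computer and System Sciences 5 (1), 26–40.

de la Higuera, C., Scicluna, J., Nederhof, M.-J., 2014. On the computation of distances for probabilistic context-free grammars. arXiv:1407.1513.

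de Wolf, R., 2003. Nondeterministic quantum query and communication complexities. SIAM Journal on Computing 32 (3), 681–699.

Derrida, B., Giacomin, G., Lacoin, H., Toninelli, F., 2009. Fractional moment bounds and disorder relevance for pinning models. Communications in Mathematical Physics 287, 867–887.

Djolonga, J., 2011. Comparison of the expressive powers of weighted grammars and OOMs. Guided research final report, Jacobs University Bremen.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H., de Wolf, R., 2015. Exponential lower bounds for polytopes in combinatorial optimization. Journal of the ACM 62 (2), article 17.

Fliess, M., 1974. Matrices de Hankel. Journal de Mathématiques Pures et Appliquées 53, 197–222.

Foster, J., Ney, P., 1976. Decomposable critical multi-type branching processes. Sankhyā A 38, 28–37.

Harris, M., Keane, M., 1997. Random coin tossing. Probability Theory and Related Fields 109, 27–37.

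Harris, T., 1963. The Theory of Branching Processes. Springer.

Hewitt, J., Hahn, M., Ganguli, S., Liang, P., Manning, C., 2020. RNNs can generate bounded hierarchical languages with optimal memory. In: Proceedings of EMNLP.

Jaeger, H., 2000. Observable operator models for discrete stochastic time series. Neural Computation 12 (6), 1371–1398.

Kaibel, V., Weltge, S., 2015. A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete & Computational Geometry 53 (2), 397–401.

Levin, D., Pemantle, R., Peres, Y., 2001. A phase transition in random coin tossing. Annals of Probability 29 (4), 1637–1669.

Nederhof, M.-J., 2000. Practical experiments with regular approximation of context-free languages. Computational Linguistics 26 (1), 17–44.

Nederhof, M.-J., 2005. A general technique to train language models on language models. Computational Linguistics 31 (2), 173–185.

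Smith, N., Johnson, M., 2007. Weighted and probabilistic context-free grammars are equally expressive. Computational Linguistics 33 (4), 477–491.

Suresh, A., Roark, B., Riley, M., Schogol, V., 2021. Approximating probabilistic models as weighted finite automata. Computational Linguistics 47 (2), 221–254.

Thon, M., Jaeger, H., 2015. Links between multiplicity automata, observable operator models and predictive state representations: a unified learning framework. Journal of Machine Learning Research 16, 103–147.

Wyner, A., 1975. The common information of two dependent random variables. IEEE Transactions on Information Theory 21 (2), 163–179.
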